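# How Many Moments Does It Take? Revenue Guarantees for Dynamic Recommendations under Random Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who plans recommendations in advance rarely knows the joint distribution of future prices. Lu, Chen, Li and Lakshmanan, who introduced the RevMax problem, proposed optimizing a Taylor expansion of revenue and asked whether this has an approximation guarantee. We answer their question and determine how well any method based on low-order information can do.

An *order-$d$ method* sees the joint law of every $d$ prices. Let $n$ be the number of display slots per user, and let $\kappa\le\infty$ bound the factor by which prices can move an adoption hazard. With unrestricted computation, the best guarantee is $\Theta(\min\{1,d^2/\min(\kappa,n)\})$. For arbitrary price laws, fixed $d$ and a growing horizon, it is asymptotically exactly $d^2/n$. For $1<\kappa<\infty$, the smallest loss achievable over all horizons is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^d$, up to a factor $O(1+d^2/\kappa)$.

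The Taylor method itself has a sharp threshold. For linear or suitably analytic demand with relative fluctuations $\delta<1$, its maximizer loses a fraction $O_\delta(d\,\delta^{d+1})$ on every horizon. For each $\delta>1$, its worst-case share of the optimum vanishes exponentially along even orders.

## 1. Introduction

Recommendations interfere with one another. A user who buys a phone on Monday will not buy another on Friday, and a user who sees phones every day stops paying attention. RevMax [1] captures both effects. It asks for a revenue-maximizing plan over $T$ days, with at most $k$ recommendations per user per day and a limit on the number of users per item.

Future prices are uncertain. Independent prices cause no new difficulty, because each term of the revenue factorizes. With correlated prices, the value of one recommendation depends on the joint behavior of up to $n=kT$ prices, far more than a seller can expect to estimate. Lu et al. [1, §7] therefore suggest a Taylor expansion that uses means, covariances and, if desired, higher moments. They leave its guarantee open [1, §8]. Behind their question lies a broader one: *how much must a seller know about correlations in order to plan well?*

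Approximating the revenue of each plan to small relative error is too much to ask, since a long plan can earn exponentially less than the terms of its expansion. We instead charge the error to the revenue of *random sub-plans*, which remain feasible under all constraints of RevMax. For impossibility results, showing that revenue is hard to estimate is not enough: we must hide the good plan among many that look the same.

Our contributions are as follows.

- We determine the best guarantee of order-$d$ methods up to an absolute constant, for every order, horizon, display limit and volatility $\kappa$. Order $\Theta(\sqrt{\min(\kappa,n)})$ is necessary and sufficient for a constant fraction of the optimum (§3, §4).
- We find the leading constant for arbitrary price laws on long horizons, and the exact exponential rate for bounded volatility. For $d=2$ and $k=1$, the guarantee over all horizons is exactly $4\kappa/(\kappa+1)^2$ (§4).
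- We prove a horizon-independent guarantee for the Taylor method under a regularity condition, and locate the threshold beyond which the method fails (§5).
- We carry the tradeoff over to assortment optimization under any random utility model, up to logarithmic factors (§6).

These results concern information. Our methods maximize an explicit surrogate objective, and their guarantees degrade proportionally if it is maximized only approximately. We claim polynomial running time only in §4.5, which attains $\Omega(\min\{1,d^2/n\})$ for each fixed $d$.

## 2. Background and Related Work

The closest mathematical work is approximate inclusion–exclusion. Linial and Nisan [2] showed that, for $d\le\sqrt n$, the $d$-wise intersections of $n$ events determine the probability of their union within a factor $O(n/d^2)$. Larger orders were treated in [3]. Chierichetti et al. [4] showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict the choices of a random utility model to small constant error. These are estimation results. We study the revenue of a decision, with arbitrary prices and combinatorial constraints.

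Revenue prediction from limited choice data was studied by Farias et al. [5]. Aouad et al. [6] proved strong computational hardness for ranking-based assortment optimization, and §6 borrows their device of pairing geometric prices with rare customers. Optimization from one-dimensional marginals or from moments is studied in [7–10]. In particular, Cristi et al. [9] obtain impossibility results for posted pricing from distributions that share all moments, and Megow et al. [10] use Chebyshev polynomials to study moment information in search.

Our tools include the Chebyshev estimates behind the conjugate gradient method [11], moment-matching priors [12], rounding with alteration [13], and set systems of the kind used for set disjointness [14].

We cannot use the submodularity asserted in [1, Theorem 2], because it fails. Take one user, one item, no saturation, and three days with prices $1,1,8$ and adoption probability $1/2$. Adding day 1 changes the revenue of $\{3\}$ by $-3/2$, but that of $\{2,3\}$ by only $-3/4$.

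## 3. Revenue Maximization with Random Prices

### 3.1 Problem Setting and Definition

Items are partitioned into classes. A *strategy* $S$ is a set of triples $z=(u,i,t)$, each recommending item $i$ to user $u$ on day $t\in[T]$. It is *valid* if each user receives at most $k$ items per day and each item $i$ goes to at most $c_i$ distinct users. Subsets of valid strategies are valid. As in [1], the strategy is fixed before prices are realized.

The prices $P(i,t)$ are bounded nonnegative random variables with an arbitrary joint law. Each triple has a known demand curve $q_z(\cdot)$ with values in $[0,1]$. Write $P_z=P(i,t)$, $q_z=q_z(P_z)$ and $g_z=P_zq_z$.

The *competitors* $N_z(S)$ are the other triples of $S$ that have the same user and class as $z$ and occur no later. The saturation discount is $\sigma_z(S)=\beta_i^{M}$, where $\beta_i\in[0,1]$ and $M$ is the sum of $1/(t_z-t_y)$ over strictly earlier competitors $y$. We use only that $\sigma_z(S)$ does not decrease when triples are removed. The expected revenue is

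$$
\mathrm{Rev}(S)=\sum_{z\in S}\sigma_z(S)\,\mathbb E[g_zD_z],\qquad D_z=\prod_{y\in N_z(S)}(1-q_y). \tag{1}
$$

Let $\mathrm{OPT}$ be its maximum over valid strategies, and put $n=kT$.

**Definition 1 (Order-$d$ Method).** An order-$d$ method receives the deterministic data and the joint law of every set of at most $d$ prices. It outputs a valid strategy, possibly at random. It has *guarantee* $\gamma$ on a family of instances if its expected revenue is at least $\gamma\,\mathrm{OPT}$ on each of them.

This includes every method based on price moments of order at most $d$.

**Definition 2 (Volatility).** The *hazard* of a triple $y$ is $\lambda_y=-\ln(1-q_y)$, and $\ell_y$ is its essential infimum. An instance has volatility at most $\kappa$ if $\lambda_y\le\kappa\ell_y<\infty$ almost surely for every $y$. The value $\kappa=\infty$ imposes no condition.

Volatility depends only on one-dimensional marginals and does not restrict correlations. Let $\gamma_d(\kappa,k,T)$ be the supremum of the guarantees of order-$d$ methods on instances with these parameters. Put $\gamma_d(\kappa)=\inf_{k,T}\gamma_d(\kappa,k,T)$.

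**Theorem 1.** *Let $d\ge1$.*

**(a)** *For all $\kappa\in[1,\infty]$, $k$ and $T$, with $K=\min(\kappa,n)$,*
$$\tfrac1{128}\min\{1,d^2/K\}\le\gamma_d(\kappa,k,T)\le 5d^2/K.$$

**(b)** *Always $\gamma_d(\infty,k,T)\le d^2/n$. If $0<\eta<1/6$ and $T\ge d^2\eta^{-3}\ln^2(d^2/\eta^2)$, then*
$$\gamma_d(\infty,k,T)\ge(1-6\eta)\,d^2/n.$$

**(c)** *For $1<\kappa<\infty$, let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For an absolute constant $C$,*
$$1-C(1+d^2/\kappa)\rho^d\le\gamma_d(\kappa)\le\Big(\frac{1-\rho^d}{1+\rho^d}\Big)^2\le1-\rho^d.$$

**(d)** *For $1<\kappa<\infty$, we have $\gamma_1(\kappa)=1/\kappa$ and $\inf_T\gamma_2(\kappa,1,T)=4\kappa/(\kappa+1)^2$.*

We prove the upper bounds in §3.2 and the lower bounds in §4. Both use the Chebyshev polynomial $\mathsf T_d$ and the Fejér polynomial

$$
\Phi_d(y)=\frac{1-\mathsf T_d(1-2y)}{2d^2y}=\prod_{j=1}^{d-1}\Big(1-\frac{y}{\sin^2(j\pi/d)}\Big).
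$$

Since $\Phi_d(\sin^2\phi)=\sin^2(d\phi)/(d^2\sin^2\phi)$, we have $0\le\Phi_d(y)\le\min\{1,1/(d^2y)\}$ on $[0,1]$. The roots of $\Phi_d$ are at least $4/d^2$, and their reciprocals sum to $(d^2-1)/3$.

### 3.2 Limits of Order-$d$ Methods

The hard instances have one user, one class, no saturation, and a single nonincreasing demand curve. They use rare, very high prices.

**Lemma 1.** *Let $d\le n$ and $0\le a<b\le1$. Let $\nu_0,\nu_1$ be laws on $[a,b]$ with equal moments up to order $d-1$. For a nonempty set $S_0$ of triples involving one user and $k$ items of one class, put*
$$W=\sum_{z\in S_0}\mathbb E_{\alpha\sim\nu_0}(1-\alpha)^{|N_z(S_0)|}.$$
*On instances whose realized adoption probabilities lie in $\{a,b\}$, no order-$d$ method has guarantee above $\mathbb E_{\nu_1}[1/\alpha]/W$.*

*Proof.* We use three prices, called *cheap*, *dear* and *spike*. If $a>0$, they are $0,1,H$, with adoption probabilities $b,a,a$. If $a=0$, they are $0,2H,H$, with adoption probabilities $b,0,b$. In both cases, non-spike prices contribute at most $n$ to the revenue of any valid strategy.

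Create $m$ groups of $k$ items, so each group has $n$ prices. A hidden group $J$ has *own law* $\nu_0$ and *decoy law* $\nu_1$. In all other groups the roles are reversed. Given $\alpha$, to *fill* a set of prices means to make each independently cheap with probability $(\alpha-a)/(b-a)$, and dear otherwise. A filled price has mean adoption probability $\alpha$.

To generate the prices, choose a group uniformly and make all prices outside it cheap. Within the chosen group:

- With probability $n/(2n-d)$, make a uniformly chosen price a spike, draw $\alpha$ from the own law, and fill the rest.
- With probability $(n-d)/(2n-d)$, draw $\alpha$ from the decoy law and fill all $n$ prices.

Consider $d$ prices of the chosen group. If one is the spike, the law of the others involves only $d-1$ moments of $\alpha$. Otherwise all $d$ are filled, and the own law and the decoy law each occur with weight $(n-d)/(2n-d)$. Exchanging the two laws therefore preserves all marginals of order at most $d$. So if $J$ is uniform, the method's output is independent of $J$.

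Let $w=Hq(H)/(m(2n-d))$. List a valid strategy chronologically as $z_1,z_2,\dots$, and condition on a spike at $z_s$ and on $\alpha$. The prices of $z_1,\dots,z_{s-1}$ are then independent, with mean adoption probabilities at least $\alpha$. The spike revenue of $z_s$ is thus at most $w\,\mathbb E(1-\alpha)^{s-1}$, under the own law of its group. That group is $J$ with probability $1/m$. Averaged over $J$, the method earns at most
$$w\big(\mathbb E_{\nu_1}[1/\alpha]+n/m\big)+n.$$
A copy of $S_0$ in group $J$ earns at least $wW$. Let $H\to\infty$ and then $m\to\infty$. ∎

*Proof of the upper bounds in Theorem 1.* Let $y_j=\sin^2(j\pi/2d)$ and $\alpha_j=a+(b-a)y_j$ for $0\le j\le d$. Give the two endpoints weight $w_j=1/d$ and the other nodes weight $w_j=2/d$. Let $\nu_0$ consist of the even nodes and $\nu_1$ of the odd nodes. Since
$$\sum_j(-1)^jw_j\cos(rj\pi/d)=0\qquad(0\le r<d),$$
these are probability laws with equal moments up to order $d-1$.

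The polynomial $d^2\Phi_d(y)$ equals $1/y$ at odd nodes. It vanishes at even nodes, except that it equals $d^2$ at $y_0=0$. Hence $\mathbb E_{\nu_1}[1/y]=d$. As $\alpha_j\ge by_j$, we get $\mathbb E_{\nu_1}[1/\alpha]\le d/b$.

The bounds in (a) and (b) are trivial unless $d\le n$ and $K>1$. For (b), take $a=0$, $b=1$ and all $n$ triples, so that $W\ge n/d$. For (a), take $a=1-e^{-1/K}$, $b=1-e^{-1}$ and $\lceil K\rceil$ triples. The volatility is at most $K$, and $W\ge K/(ed)$. The resulting ratio is less than $5d^2/K$.

For (c) and (d), take $k=1$, $a>0$ and all $T$ triples. Then $W\to\mathbb E_{\nu_0}[1/\alpha]$ as $T\to\infty$. Let $\tau(\alpha)=\mathsf T_d\big(\frac{a+b-2\alpha}{b-a}\big)$, so $\tau(\alpha_j)=(-1)^j$. The function $(\tau(0)-\tau(\alpha))/\alpha$ is a polynomial of degree $d-1$. Equating its two expectations gives
$$\frac{\mathbb E_{\nu_1}[1/\alpha]}{\mathbb E_{\nu_0}[1/\alpha]}=\frac{\tau(0)-1}{\tau(0)+1}.$$
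Set $a=1-e^{-\ell}$ and $b=1-e^{-\kappa\ell}$, and let $\ell\to0$. Then $\tau(0)\to(\rho^d+\rho^{-d})/2$, and the ratio tends to $\big(\frac{1-\rho^d}{1+\rho^d}\big)^2$. This equals $1/\kappa$ for $d=1$ and $4\kappa/(\kappa+1)^2$ for $d=2$. ∎

## 4. Theoretical Analysis & Approximation Algorithms

### 4.1 Thinning and Surrogate Revenue

A *thinning rule* for $S$ draws a vector $\theta\in[0,1]^S$ and then keeps each $z$ independently with probability $\theta_z$. Its randomness is independent of the prices. Define the following function of the prices:
$$A_z=\mathbb E_\theta\Big[\theta_z\prod_{y\in N_z(S)}(1-\theta_yq_y)\Big].$$
The thinned strategy $S_\theta$ is valid whenever $S$ is, and thinning only weakens saturation. Hence
$$
\sum_{z\in S}\sigma_z(S)\,\mathbb E[g_zA_z]\le\mathbb E\,\mathrm{Rev}(S_\theta)\le\mathrm{OPT}. \tag{2}
$$

For each valid $S$ and $z\in S$, we will replace $D_z$ by a known linear combination $F_z$ of functions of at most $d-1$ prices each. An order-$d$ method can then evaluate
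$$\mathrm{Sur}(S)=\sum_{z\in S}\sigma_z(S)\,\mathbb E[g_zF_z].$$

**Lemma 2.** *Let a valid strategy $\hat S$ attain a fraction $\omega\in(0,1]$ of the maximum of $\mathrm{Sur}$.*

1. *If always $D_z\le F_z\le A_z/\gamma$, then thinning $\hat S$ earns at least $\omega\gamma\,\mathrm{OPT}$.*
2. *If always $|F_z-D_z|\le\varepsilon A_z$, then $\mathrm{Rev}(\hat S)\ge(\omega-2\varepsilon)\mathrm{OPT}$.*

*Proof.* In case 1, the maximum of $\mathrm{Sur}$ is at least $\mathrm{OPT}$. By (2), thinning $\hat S$ earns at least $\gamma\,\mathrm{Sur}(\hat S)$. In case 2, (2) gives $|\mathrm{Sur}(S)-\mathrm{Rev}(S)|\le\varepsilon\,\mathrm{OPT}$ for every valid $S$. Apply this to $\hat S$ and to an optimal strategy. ∎

We will repeatedly use Bernoulli's inequality: $1-uv\ge(1-v)^u$ for $u,v\in[0,1]$.

### 4.2 A Guarantee for All Parameters

*Proof of the lower bound in Theorem 1(a).* Fix $S$ and $z$. With sums taken over $N_z(S)$, put
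$$Q=\sum_yq_y,\qquad H=\max\Big\{1,\sum_y\operatorname{ess\,inf}q_y\Big\}.$$
Then $1\le H\le1+Q$. Also $Q\le KH$, because $Q\le n$ and $1-e^{-\kappa\ell}\le\kappa(1-e^{-\ell})$.

Let $r=\lceil d/2\rceil$ and $\theta_0=\min\{1,r^2/K\}$. Define the polynomial of degree $r-1$
$$p(v)=\frac1{1+v}\left(1-\frac{\mathsf T_r(1-2v/r^2)}{\mathsf T_r(1+2/r^2)}\right).$$
Since $\mathsf T_r(1+2/r^2)\ge3$, we have $(1+v)p(v)\in[\frac23,\frac43]$ on $[0,r^2]$. Set $F_z=9\,p(\theta_0Q/H)^2/H^2$. It has degree at most $d-1$ in $Q$, and
$$D_z\le e^{-Q}\le\frac4{(1+2Q)^2}\le\frac4{(H+\theta_0Q)^2}\le F_z\le\frac{16}{(1+\theta_0Q)^2}.$$

Thin all triples at the common rate $\theta_0v$, with $v$ uniform on $[0,1]$. Then
$$
A_z\ge\theta_0\int_0^1v(1-v)^{\theta_0Q}\,dv=\frac{\theta_0}{(1+\theta_0Q)(2+\theta_0Q)}. \tag{3}
$$
So $A_z\ge\theta_0F_z/32$. Since $\theta_0\ge\frac14\min\{1,d^2/K\}$, Lemma 2 finishes the proof. ∎

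### 4.3 The Sharp Constant for Arbitrary Price Laws

To remove the constant loss, we let the thinning rate grow exponentially with time. Each recommendation then feels its competitors through one weighted average, which does not depend on when the growth began.

*Proof of the lower bound in Theorem 1(b).* Put
$$\Lambda=\ln(d^2/\eta^2),\qquad\varepsilon=\frac{\eta^2}{d^2\Lambda},\qquad L=\frac{k}{1-e^{-\varepsilon}}.$$
Then $\Lambda\ge1$ and $1/\varepsilon\le L\le k(1+\varepsilon)/\varepsilon$. Define
$$Y=\frac1L\sum_{y\in N_z(S)}e^{-\varepsilon(t_z-t_y)}q_y,\qquad F_z=\Phi_d(Y)+\frac{\eta}{d^2}.$$
The display limit gives $Y\in[0,1]$.

We first check $D_z\le F_z$, using $D_z\le e^{-LY}$. If $Y\le1/d^2$, the product formula gives
$$\Phi_d(Y)\ge1-d^2Y/3\ge e^{-d^2Y}\ge e^{-LY}.$$
If $Y>1/d^2$, then $e^{-LY}\le e^{-\Lambda}\le\eta/d^2$.

Now draw $V$ uniformly from $[\ln\eta-\varepsilon T,\ \ln(d^2/\eta)]$, an interval of length $\varepsilon T+\Lambda$. Let $s_t=e^{V+\varepsilon t}$. Thin day $t$ at rate $(1-\eta)s_t/L$ if $s_t\le d^2/\eta$, and at rate zero otherwise.

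All rates are at most $\eta$, so $1-\theta_yq_y\ge\exp(-\theta_yq_y/(1-\eta))$. For $z$ on day $t$, the product over its competitors is therefore at least $e^{-s_tY}$. The range of $s_t$ contains $[\eta,d^2/\eta]$. Thus
$$A_z\ge\frac{1-\eta}{L(\varepsilon T+\Lambda)}\int_\eta^{d^2/\eta}e^{-sY}\,ds.$$

Let $M=\min\{d^2,1/Y\}\ge1$. Since $1-e^{-x}\ge x/(1+x)$, the integral is at least
$$\frac1{Y+\eta/d^2}-\eta\ge(1-2\eta)M.$$
Also $d^2F_z\le(1+\eta)M$. The hypothesis on $T$ says that $\Lambda/\varepsilon\le\eta T$, so $L(\varepsilon T+\Lambda)\le(1+\eta)^2n$. Altogether,
$$\frac{A_z}{F_z}\ge\frac{(1-\eta)(1-2\eta)}{(1+\eta)^3}\cdot\frac{d^2}{n}\ge(1-6\eta)\frac{d^2}n.$$
Apply Lemma 2. ∎

### 4.4 The Optimal Rate under Bounded Volatility

For fixed $S$ and $z$, let $x=\sum_y\lambda_y$ and $h=\sum_y\ell_y$, summed over $N_z(S)$. Then $D_z=e^{-x}$ and $h\le x\le\kappa h$. We need a polynomial approximation whose error decays like $x^{-2}$, uniformly in $h$.

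*Proof of the lower bound in Theorem 1(c).* If $\kappa\ge4$ and $d\le2\sqrt\kappa$, then $\rho^d\ge1/81$, and the claim is trivial for $C\ge81$. Assume otherwise. If $h=0$, take $F_z=1$. For $h>0$, write $x=\lambda h$ with $\lambda\in[1,\kappa]$.

Let $b=\lfloor\sqrt\kappa\rfloor$ and $c=d-b+1\ge1$, and define
$$w(\lambda)=\frac{\mathsf T_c\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)}{\mathsf T_c\big(\frac{\kappa+1}{\kappa-1}\big)}\,\Phi_b(\lambda/\kappa)=\prod_{j=1}^d\Big(1-\frac\lambda{\mu_j}\Big),$$
with roots $\mu_1\le\dots\le\mu_d$. We need three facts.

1. On $[1,\kappa]$, $|w(\lambda)|\le2\rho^c\kappa/(b^2\lambda)\le8e^2\rho^d/\lambda$. Here we used $\rho^{-(b-1)}\le\big(1+\frac2{\sqrt\kappa-1}\big)^{\sqrt\kappa-1}\le e^2$.
2. We have $1\le\mu_1\le4$. This is clear if $\kappa<4$. Otherwise $c>\sqrt\kappa$, and the smallest Chebyshev root is $1+(\kappa-1)\sin^2(\pi/4c)<2$. The roots of the Fejér factor are at least 4.
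3. We have $\sum_j1/\mu_j=-w'(0)\le d/\sqrt\kappa+1/3$, because $\mathsf T_c'(\xi)/\mathsf T_c(\xi)\le c/\sqrt{\xi^2-1}$ for $\xi>1$.

For every $\mu>0$,
$$e^{-\lambda h}=e^{-\mu h}+\Big(1-\frac\lambda\mu\Big)\int_0^h\mu e^{-\mu s}e^{-\lambda(h-s)}\,ds.$$
Apply this identity successively with $\mu_1,\dots,\mu_d$, each time to the remaining exponential in $\lambda$. We obtain
$$e^{-\lambda h}=p_h(\lambda)+w(\lambda)R,\qquad R=\mathbb E\big[e^{-\lambda(h-X)};\,X\le h\big]\le1.$$
Here $p_h$ has degree at most $d-1$, and $X=X_1+\dots+X_d$ is a sum of independent exponentials with rates $\mu_j$. Set $F_z=p_h(x/h)$.

Let $X_0$ be an independent exponential of rate $\lambda$. Then $\lambda R$ is the density of $X+X_0$ at $h$. With $Z=X+X_0-X_1$, this gives
$$\lambda R=\mathbb E\big[\mu_1e^{-\mu_1(h-Z)};\,Z\le h\big].$$
Use $h^2\le2(h-Z)^2+2Z^2$, the bound $\mu_1v^2e^{-\mu_1v}\le1$ for $v\ge0$, and $\mathbb EZ^2\le2(\mathbb EZ)^2$. Facts 2 and 3 yield
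$$h^2\lambda R\le2+16\big(d/\sqrt\kappa+4/3\big)^2.$$

By Fact 1, both $|w(\lambda)|R$ and $x^2|w(\lambda)|R=\lambda|w(\lambda)|\cdot h^2\lambda R$ are $O((1+d^2/\kappa)\rho^d)$. Hence
$$|F_z-D_z|\le\frac{O\big((1+d^2/\kappa)\rho^d\big)}{(1+x)(2+x)}.$$
Since $Q\le x$, inequality (3) with $\theta_0=1$ gives $A_z\ge1/((1+x)(2+x))$. Case 2 of Lemma 2 finishes the proof. ∎

*Proof of the lower bounds in Theorem 1(d).* For $d=1$, take $F_z=e^{-h}$ and thin at rate $1/\kappa$. Then $D_z\le F_z$ and $A_z\ge e^{-x/\kappa}/\kappa\ge F_z/\kappa$.

For $d=2$ and $k=1$, put $m=(\kappa+1)/2$, $r=(\kappa-1)/2$ and $\gamma=\kappa/m^2$. Lay out the triples of each user and class chronologically, as consecutive intervals of lengths $\ell_y$ starting at 0. The competitors of $z$ fill $[0,h]$. On the interval of $y$, write $\lambda_y/\ell_y=m+r\xi(v)$, so $|\xi|\le1$.

Let $X=0$ with probability $\gamma$. Otherwise let $X$ be a sum of independent exponentials of rates $1$ and $\kappa$. Let $\theta_y$ be the fraction of $y$'s interval lying in $[X,\infty)$; for a one-point interval this is 0 or 1. Comparing Laplace transforms in $v$, and using $(1-\gamma)\kappa=\gamma r^2$, gives
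$$\mathbb E\big[e^{-m(v-X)};\,X\le v\big]=\gamma e^{-mv}\cosh(rv).$$
If $X\le h$, then $\theta_z=1$. Bernoulli's inequality and $e^{-s}\ge1-s$ now give
$$A_z\ge\mathbb E\Big[e^{-m(h-X)}\Big(1-r\int_X^h\xi\Big);\,X\le h\Big]=\gamma F_z,$$
where
$$F_z=e^{-mh}\Big(\cosh(rh)-r\int_0^h\xi(v)\cosh(rv)\,dv\Big)$$
is affine in the hazards.

It remains to show $F_z\ge D_z$. Write $\int_0^h\xi=h-2u$ with $u\in[0,h]$. For this value of the integral, $F_z$ is smallest when $\xi=-1$ on $[0,u]$ and $\xi=1$ afterwards. Therefore
$$e^{mh}F_z\ge e^{-rh}+2\sinh(ru)\ge e^{-rh}+2e^{r(u-h)}\sinh(ru)=e^{2ru-rh}=e^{mh}D_z.$$
Lemma 2 completes the proof of Theorem 1. ∎

### 4.5 A Polynomial-Time Method

For arbitrary price laws, the optimal tradeoff can be attained efficiently at every fixed order, up to an absolute constant.

**Theorem 2.** *If the marginals are given as finite tables, an order-$d$ method with guarantee $\Omega(\min\{1,d^2/n\})$ runs in time $(\text{input size})^{O(d^2)}$.*

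*Proof.* A *bundle* is a valid set of at most $d^2$ triples with a common user and class. Apply §4.2 to each bundle with $K$ replaced by $d^2$, so that $D_z\le F_z\le128A_z$. Maximize $\sum_Bx_B\,\mathrm{Sur}(B)$ over $x\ge0$, subject to three constraints:

- The bundles of each user and class have total weight at most 1.
- The weighted number of triples for each user and day is at most $k$.
- The bundles containing item $i$ have total weight at most $c_i$.

It suffices to compute the objective coefficients within a factor 2.

Split each user–class part of an optimal strategy into at most $\lceil n/d^2\rceil$ bundles, and give each weight $1/\lceil n/d^2\rceil$. This solution is feasible, and splitting does not lower any term of (1). So the program has value at least $\mathrm{OPT}/\lceil n/d^2\rceil$.

To round, let each user–class pair independently pick at most one bundle, choosing $B$ with probability $x_B/4$. Wherever a user has more than $k$ picked triples on one day, retain $k$ of them uniformly at random. Also delete every item $i$ that was picked for more than $c_i$ users.

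Condition on a bundle containing $z=(u,i,t)$ being picked. By Markov's inequality, at least $c_i$ other users pick $i$ with probability at most $1/4$. Likewise, other bundles place at least $k$ triples on $(u,t)$ with probability at most $1/4$. If neither happens, $z$ is retained with probability at least $1/2$. Thus $z$ survives with probability at least $1/4$.

Finally, thin as in §4.2. Deletions only help the surviving triples, so the expected revenue is at least $\frac1{16\cdot128}\sum_Bx_B\,\mathrm{Sur}(B)$. ∎

## 5. The Taylor Method

Let $\bar P=\mathbb EP$, $\bar q_z=q_z(\bar P_z)$ and $P(\zeta)=\bar P+\zeta(P-\bar P)$. Let $R_S(\zeta)$ be the revenue of $S$ at the price vector $P(\zeta)$. The objective proposed in [1, §7] is the expected Taylor polynomial
$$\mathrm{Tay}_d(S)=\mathbb E\sum_{j=0}^d\frac{R_S^{(j)}(0)}{j!}.$$
(The final second-order formula there omits the derivatives that multiply the covariances. We retain them.)

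**Definition 3 (Regularity).** An instance is *$\delta$-regular* if the following hold almost surely for every $z$. First, $|P_z-\bar P_z|\le\delta\bar P_z$. Second, the function $\zeta\mapsto q_z(P_z(\zeta))$ on $[0,1]$ continues analytically to the disc $|\zeta|<1/\delta$, where it satisfies $|q_z(P_z(\zeta))-\bar q_z|\le\delta|\zeta|\bar q_z$.

If demand is linear on the range of prices, the second condition just says $|q_z-\bar q_z|\le\delta\bar q_z$.

**Theorem 3.**

**(a)** *If an instance is $\delta$-regular with $0<\delta<1$, every valid maximizer of $\mathrm{Tay}_d$ earns at least*
$$\Big(1-\frac{32e(d+2)\,\delta^{d+1}}{(1-\delta)^4}\Big)\mathrm{OPT}.$$

**(b)** *For every $\delta>1$ and even $d\ge2$, there is a $\delta$-regular instance on which every maximizer of $\mathrm{Tay}_d$ earns $O_\delta(\sqrt d\,\delta^{-d})\,\mathrm{OPT}$. It has one user, one item, linear demand, and volatility at most $3(1+\delta)$.*

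*Proof.* (a) Fix a valid $S$. Put $\eta=(1-\delta)/(d+2)$, $r=(1-\eta)/\delta>1$, and
$$B=\sum_{z\in S}\sigma_z(S)\bar P_z\bar q_z\prod_{y\in N_z(S)}(1-\eta\bar q_y).$$
On the circle $|\zeta|=r$, we have $|1-q_y(P_y(\zeta))|\le1-\eta\bar q_y$ and $|P_z(\zeta)q_z(P_z(\zeta))|\le4\bar P_z\bar q_z$. Hence $|R_S(\zeta)|\le4B$ there.

At the realized prices, $q_y\le2\bar q_y$ and $g_z\ge(1-\delta)^2\bar P_z\bar q_z$. Thinning at rate $\eta/2$ in (2) therefore gives $\frac\eta2(1-\delta)^2B\le\mathrm{OPT}$.

We also have $r^{-(d+1)}\le e\,\delta^{d+1}$ and $1-1/r\ge(1-\delta)/2$. Cauchy's estimate yields
$$|\mathrm{Tay}_d(S)-\mathrm{Rev}(S)|\le\frac{4B\,r^{-(d+1)}}{1-1/r}\le\frac{16e(d+2)\delta^{d+1}}{(1-\delta)^4}\,\mathrm{OPT}.$$
Apply this bound to the maximizer and to an optimal strategy.

(b) Use $m+2$ days and no saturation. The first and last days have fixed prices $2L$ and $2$, each with adoption probability $1/2$. The middle days share a mean-zero shock $\Delta$, equal to $\delta$ with probability $1/(1+2\delta)$ and to $-1/2$ otherwise. Each middle day has price $\varepsilon(1-\Delta/(2\delta))$ and adoption probability $(d/m)(1+\Delta)$. For large $m$, this instance has the stated properties.

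Consider the strategy that uses every day but the first. As $\varepsilon\to0$ and then $m\to\infty$, its Taylor value tends to
$$e^{-d}\,\mathbb E\sum_{j=0}^d\frac{(-d\Delta)^j}{j!}.$$
For $\Delta=-1/2$, the sum is positive. For $\Delta=\delta$, its terms alternate, grow in magnitude, and end with a positive term. The sum is then at least $(1-1/\delta)(d\delta)^d/d!$. So the limit is at least
$$M=\frac{(1-1/\delta)\,\delta^d}{(1+2\delta)\,e\sqrt d}.$$

Set $L=M/3$. For large $m$ and small $\varepsilon$, the best Taylor value without the first day exceeds $2L$. Adding the first day turns a Taylor value $v$ into $L+v/2$, so every maximizer omits that day. Its true revenue is then at most 2, whereas $\mathrm{OPT}\ge L$. ∎

On the instances in (b), the method of §4.4 uses information of the same order and loses only an exponentially small fraction. The failure lies in the expansion, not in the available information.

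## 6. Extension to General Choice Models

A *random utility model* is a distribution over strict rankings of $n$ products and a no-purchase option. Products have fixed prices. Offered a set $S$, a customer takes her top option among $S$ and no purchase. Suppose the seller knows the choice probabilities only for sets of size at most $d$, but may offer any set.

**Theorem 4.** *With unrestricted computation, the seller can guarantee a fraction $\frac1{128}\min\{1,d^2/n\}$ of the optimal revenue. For $n\ge2$, no method guarantees more than $O(d^2\log^6n/n)$. The latter bound also holds for order-$d$ methods in RevMax with one user, one item, no saturation and $T=n$.*

Lemma 1 hid the good plan in a catalog much larger than the plan itself. Here the candidate plans must overlap.

**Lemma 3.** *Let $b=\lceil4\ln n\rceil$. There is a random pair $(G,\mu)$, where $G\subseteq[n]$ and $\mu$ is the law of a random set $X\subseteq[n]$, such that:*

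1. *The marginals of $\mu$ of order at most $d$ are deterministic.*
2. $\mathbb E\big[|G|\,\mu(X\cap G=\emptyset)\big]\ge n/4$.
3. *Every fixed $B\subseteq[n]$ with $|B|\ge4b^6d^2$ satisfies $\mathbb E\,\mu(X\cap B=\emptyset)\le2/n$.*

*Proof.* Put $m=2b^2$ and $a=1/(2md^2)$. Markov's polynomial inequality [15] states that $\|f'\|_\infty\le2d^2\|f\|_\infty$ on $[0,1]$ when $\deg f\le d$. By Hahn–Banach, the functional $f\mapsto f(a)-f(0)$ on these polynomials is represented by a signed measure $\pi^+-\pi^-$ of total variation at most $2d^2a$. Its two parts have equal mass $w\le1/(2m)$. Writing $\mathbf 1_s$ for a unit mass at $s$, the laws
$$\nu_0=\frac{\mathbf 1_0+\pi^+}{1+w},\qquad\nu_1=\frac{\mathbf 1_a+\pi^-}{1+w}$$
have equal moments up to order $d$.

Give each element of $[n]$ a list of $b$ *factors* from $[m]$, so that no set of at most $m/2$ factors contains $4b$ of the lists. Such lists exist: independent uniform entries fail with probability less than $2^mn^{4b}2^{-4b^2}\le1$.

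Mark each factor independently with probability $1/(2b)$, and let $G$ consist of the elements with no marked factor. Given the marks, define $\mu$ as follows. Draw independent values $\alpha_j$, from $\nu_1$ for marked factors and from $\nu_0$ for the others. Put each element in $X$ independently, with probability equal to the average of $\alpha_j$ over its list.

Property 1 follows from moment matching. For property 2, $\mathbb E|G|\ge n/2$. Whatever the marks, all unmarked factors have $\alpha_j=0$ with probability at least $1/2$, and then $X$ misses $G$.

For property 3, call a factor *popular* if it appears in at least $|B|/(2m)$ lists of $B$. At least $|B|/2\ge4b$ lists contain only popular factors, so more than $b^2$ factors are popular. Each is independently marked and has $\alpha_j=a$ with probability at least $1/(4b)$. Except with probability $e^{-b/4}$, this happens for one of them. In that case $X$ misses $B$ with probability at most
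$$\exp\Big(-\frac{|B|}{2m}\cdot\frac ab\Big)\le e^{-b/4}\le\frac1n.\qquad∎$$

*Proof of Theorem 4.* Assortment revenue has the form (1), with $\sigma_z=1$ and $N_z(S)=S\setminus\{z\}$. Here $g_z$ is the price of $z$ times the indicator that $z$ beats no purchase. In the term for $z$, $q_y$ indicates that $y$ beats $z$. The proof in §4.2 allows this dependence on $z$, and applies with $H=1$ and $K=n$. Its surrogate is a linear combination of the quantities $\mathbb E\big[g_z\prod_{y\in B}(1-q_y)\big]$ with $|B|\le d-1$. These are known from the choice probabilities on $B\cup\{z\}$.

For the negative results, draw $(G,\mu)$ from Lemma 3 and define
$$V(S)=\sum_{z\in S}\mu\big(X\cap S\cap[z-1]=\emptyset\big).$$
Then $\mathbb EV(G)\ge n/4$. Any $S$ chosen independently of $(G,\mu)$ has $\mathbb EV(S)\le4b^6d^2+2$, by property 3 applied to its prefixes.

For assortments, give product $z$ price $n^z$. With probability $n^{-z}$, the customer finds exactly $\{z\}\cup(X\cap[z-1])$ acceptable and prefers cheaper products. With the remaining probability she buys nothing. The revenue of $S$ lies between $V(S)$ and $V(S)+1$.

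For RevMax, give a uniformly random day price 1. Every other day has price 0 if it lies in $X$, and price 2 otherwise. The user adopts exactly at prices of at most 1. Then $\mathrm{Rev}(S)=V(S)/n$.

In both cases, property 1 makes the method's input independent of $(G,\mu)$. Its guarantee is therefore at most $4(4b^6d^2+3)/n$. ∎

## 7. Conclusions and Future Work

The Taylor method of Lu et al. has a horizon-independent guarantee on $\delta$-regular instances when $\delta<1$, and can fail badly when $\delta>1$. Among all methods, order $\Theta(\sqrt{\min(\kappa,n)})$ is what a constant fraction of the optimal revenue requires. For fixed $1<\kappa<\infty$, a loss of $\varepsilon$ on all horizons takes order $(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho)$ as $\varepsilon\to0$.

Several questions remain. For $k=1$, we conjecture that the bound $\big(\frac{1-\rho^d}{1+\rho^d}\big)^2$ is attained at every order, but we have proved this only for $d\le2$. We do not know how well the surrogates of §4.4 can be maximized in polynomial time, or whether the logarithms in Theorem 4 are needed. Our impossibility results use widely spread prices, so narrow price ranges may allow better guarantees.
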